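# Feedback Stabilization of Switched Systems with Finitely Many Modes: Under oblivious switching, randomness replaces preview

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory does not enlarge the class of switched linear systems that can be uniformly exponentially stabilized by state feedback. We ask what randomness adds, for discrete-time systems with finitely many modes and an arbitrary switching signal that does not react to the controller's random choices. We prove that linear gains drawn independently from one fixed distribution, without observing the mode, stabilize almost surely whenever a controller knowing the entire future signal can stabilize. They also achieve every decay rate above the optimal rate of that controller. The same holds for output feedback with one scalar controller state, and this state cannot in general be removed. Finally, in the state-feedback case the randomness can be taken from the initial condition: a deterministic, static, mode-independent Borel feedback stabilizes almost every initial state under each signal. The random gains give bounds on a moment of order $p<1$, uniformly in the signal. For $p\ge 1$, randomizing a mode-independent state feedback brings no benefit.

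## 1. Introduction

A switched linear system evolves according to one of several linear models, selected at each instant by a switching signal (Liberzon, 2003). When this signal is external and arbitrary, stabilization must be achieved through the continuous input. Whether this is possible depends on what the controller knows about the signal.

Several information patterns have been studied. Mode-independent controllers see only the state. Mode-dependent controllers also see the active mode, and they are strictly more powerful (Blanchini et al., 2007). Controllers using finitely many past modes, or also a preview of future modes, are treated in Lee and Khargonekar (2009) and Essick et al. (2014). For the first two patterns, optimal decay rates are studied in Hu et al. (2017), exact hierarchies of matrix inequalities are given in Alves Lima et al. (2025), and arbitrarily fast stabilization is characterized in Picchiotti et al. (2026). Alves Lima et al. (2026) proved that, in both patterns, the whole history of states and modes adds no stabilizing power. All these controllers are deterministic.

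In another line of work, the plant parameters are random. Almost sure stabilization by parameter-dependent gains then follows from controllability assumptions (Bougerol, 1995; Fang and Loparo, 2002; Colonius and Mazanti, 2019). Closest to our mechanism is an observation of Ranade and Sahai (2017, Theorem 3.3): if the i.i.d. input gain of a scalar plant has a nonzero atom, a controller that keeps betting on this atom eventually cancels the state.

Under arbitrary switching there is no distribution to bet on. However, an exogenous signal is *oblivious*, meaning that it does not depend on the controller's random choices. The controller can therefore supply the randomness itself. This leads to the following question:

*Memory does not help a mode-independent controller. Does randomness help, and if so, which systems become stabilizable?*

A necessary condition is that each initial state can be driven asymptotically to zero when the whole signal is known in advance. We show that, for finitely many modes, this condition is also sufficient. The controller is $u(k)=G_kx(k)$ with i.i.d. gains $G_k$, and it achieves every rate above the best rate attainable with infinite preview. No controllability, invertibility or dwell-time assumption is needed. For given dimensions, a single distribution works for all plants with rational coefficients. For a given plant, finitely many gains suffice, and the closed loop is then robust.

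We prove the analogous result for output feedback, using a controller of order one. Memoryless time-varying output feedback, in contrast, needs additional assumptions even when the time variation of the plant is known (Artstein and Weiss, 2005; Weiss, 2005).

We then return to deterministic static state feedback. If, for each signal, convergence is required only from *almost every* initial state, then mode-independent, mode-dependent and infinite-preview stabilizability all coincide.

### 1.1 Organization and notation

Section 2 introduces the stabilizability notions and the limits that apply even with infinite preview. Section 3 contains the main results and examines their hypotheses. Section 4 concludes.

**Notation.** For a finite alphabet $\Sigma$, the sets $\Sigma^T$, $\Sigma^\star$, $\Sigma^\omega$ and $\Sigma^{\mathbb Z}$ consist of the strings of length $T$, the finite strings, the one-sided sequences and the two-sided sequences. The last two are compact in the product topology. We write $\sigma_{[j,k)}=(\sigma(j),\dots,\sigma(k-1))$, and $S$ is the left shift. Norms are Euclidean or induced. For measures, $f_*\alpha$ is the image of $\alpha$ under $f$, and $\alpha\perp\beta$ denotes mutual singularity.

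## 2. Preliminaries

### 2.1 Definitions and stabilizability notions

Given a finite alphabet $\Sigma$, we consider
$$
x(k+1)=A_{\sigma(k)}x(k)+B_{\sigma(k)}u(k),\qquad y(k)=C_{\sigma(k)}x(k),\tag{1}
$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^l$ and $\sigma\in\Sigma^\omega$.

The system is *mode-independent feedback stabilizable* (IFS) if there are $M>0$, $\gamma<1$ and a feedback $u=\Phi(x)$ such that $\|x(k)\|\le M\gamma^k\|x_0\|$ for all $\sigma$, $x_0$ and $k$. It is *mode-dependent feedback stabilizable* (DFS) if this holds with $u(k)=\Phi(\sigma(k),x(k))$.

**Definition 1.** System (1) is

1. *pathwise stabilizable* (PS) if, for every $\sigma$ and $x_0$, some input sequence gives $x(k)\to0$;
2. *pathwise detectable* (PD) if, for every $\sigma$, every solution with $u\equiv0$ and $y\equiv0$ tends to zero.

The input in Item 1 may depend on the whole signal, and no uniformity is required.

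We use two classes of random controllers. In both, the matrices $G_k$ are i.i.d. with a law $\nu$ that does not depend on $\sigma$:
$$
u(k)=G_kx(k),\tag{2}
$$
$$
\begin{pmatrix}u(k)\\ z(k+1)\end{pmatrix}=G_k\begin{pmatrix}y(k)\\ z(k)\end{pmatrix},\qquad z(k)\in\mathbb R.\tag{3}
$$
Let $\xi=x$ for (2) and $\xi=(x,z)$ for (3). The closed loop has the form $\xi(k+1)=\mathbf A_{\sigma(k)}(G_k)\xi(k)$, with $\mathbf A_i(G)$ affine in $G$. We write
$$
\Pi_k(\sigma)=\mathbf A_{\sigma(k-1)}(G_{k-1})\cdots\mathbf A_{\sigma(0)}(G_0).
$$

**Definition 2.** The law $\nu$ *achieves the rate* $\gamma>0$ if there are $p\in(0,1)$ and $M>0$ such that
$$
\mathbb E\|\Pi_k(\sigma)\|^p\le M\gamma^{pk}\qquad\forall\sigma\in\Sigma^\omega,\ \forall k\in\mathbb N.\tag{4}
$$
System (1) is

1. *randomly state-feedback stabilizable* (IFS$_r$) if some law achieves a rate $\gamma<1$ in (2);
2. *randomly output-feedback stabilizable* (OFS$_r$) if some law achieves a rate $\gamma<1$ in (3);
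3. *almost everywhere stabilizable* (IFS$_{ae}$) if there are $\gamma\in(0,1)$ and a Borel feedback $u=\Phi(x)$ such that, for every $\sigma$, we have $\gamma^{-k}x(k)\to0$ for Lebesgue-almost every $x_0$.

**Remark 1.** Let $\gamma'>\gamma$ and $M_\sigma=\sup_k\gamma'^{-k}\|\Pi_k(\sigma)\|$. Summing (4) over $k$ gives
$$
\mathbb E M_\sigma^p\le \frac{M}{1-(\gamma/\gamma')^p}.
$$
Thus $\|\xi(k)\|\le M_\sigma\gamma'^k\|\xi(0)\|$ for all initial states. The overshoot $M_\sigma$ is almost surely finite, and its tail is bounded uniformly in $\sigma$.

**Remark 2.** PS is strictly weaker than DFS. Take $\Sigma=\{-1,1\}$, $a\ge1$ and
$$
x_1(k+1)=\sigma(k)\,a\,x_1(k)+x_2(k),\qquad x_2(k+1)=u(k).
$$
With preview, every state can be cancelled in two steps. Without it, the sign $\sigma(k)$ can be chosen from $x(k)$ so that $|x_1(k+1)|\ge a|x_1(k)|$. This also shows why the signal must be fixed before the gains, or the initial state, are drawn.

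### 2.2 Rates under infinite preview

For $w=(i_0,\dots,i_{T-1})$, let $A_w=A_{i_{T-1}}\cdots A_{i_0}$, the empty product being the identity. The reachable and unobservable subspaces along $w$ are
$$
\mathcal R(w)=\sum_{j<T}A_{i_{T-1}}\cdots A_{i_{j+1}}\operatorname{im}B_{i_j},\qquad
\mathcal N(w)=\bigcap_{j<T}\ker\big(C_{i_j}A_{i_{j-1}}\cdots A_{i_0}\big).
$$
Define
$$
d_s(w)=\max_{\|x\|\le1}\operatorname{dist}(A_wx,\mathcal R(w)),\qquad
d_o(w)=\max_{x\in\mathcal N(w),\ \|x\|\le1}\|A_wx\|.
$$
The distance in $d_s$ is the smallest final norm attainable from $x$ along $w$. Hence $d_s(ww')\le d_s(w)d_s(w')$. The same inequality holds for $d_o$, because $x\in\mathcal N(ww')$ implies $x\in\mathcal N(w)$ and $A_wx\in\mathcal N(w')$. By Fekete's lemma, the following limits exist:
$$
\rho_s=\lim_{T\to\infty}\max_{w\in\Sigma^T}d_s(w)^{1/T},\qquad
\rho_o=\lim_{T\to\infty}\max_{w\in\Sigma^T}d_o(w)^{1/T}.
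$$

**Lemma 1.**

(a) If $\rho_s>0$, there are a signal $\sigma$ and a proper subspace $Z$ such that, for $x_0\notin Z$, no input gives $\rho_s^{-k}x(k)\to0$. System (1) is PS if and only if $\rho_s<1$.

(b) If $\rho_o>0$, there are a signal and a solution with $u\equiv0$, $y\equiv0$ and $\|x(k)\|\ge\rho_o^k$ for all $k$. System (1) is PD if and only if $\rho_o<1$.

*Proof.* (a) We claim that some $\sigma$ satisfies $d_s(\sigma_{[0,k)})\ge\rho_s^k$ for all $k\ge1$. Otherwise, compactness gives $\theta\in(0,\rho_s)$ and finitely many nonempty strings $w$ with $d_s(w)\le\theta^{|w|}$, such that every signal begins with one of them. Every finite string is then a concatenation of these strings and a remainder of bounded length. This gives $\rho_s\le\theta$, a contradiction.

For this $\sigma$, let $Z$ be the subspace of those $x_0$ for which
$$
\rho_s^{-k}\operatorname{dist}\big(A_{\sigma_{[0,k)}}x_0,\mathcal R(\sigma_{[0,k)})\big)\to0 .
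$$
It is proper, since convergence on a basis would contradict the claim. The distance above is a lower bound for $\|x(k)\|$ under any input. This proves the first assertion, and shows that PS implies $\rho_s<1$.

Conversely, if $\rho_s<1$, choose $T$ with $d_s\le1/2$ on $\Sigma^T$. On each successive block of length $T$, apply a minimizing input, chosen linear in the state at the start of the block. Then $x(k)\to0$.

(b) For $\theta\in(0,\rho_o)$ and $T\ge1$, consider the compact set of pairs $(\sigma,x_0)$ such that
$$
\|x_0\|=1,\qquad x_0\in\mathcal N(\sigma_{[0,T)}),\qquad \|A_{\sigma_{[0,k)}}x_0\|\ge\theta^k\quad(1\le k\le T).
$$
Suppose it is empty. Then every finite solution with zero input and output splits into pieces of lengths $k\le T$, each multiplying the norm by at most $\theta^k$, and a remainder shorter than $T$. This gives $\rho_o\le\theta$, a contradiction.

These nonempty compact sets decrease as $\theta$ and $T$ increase, so they have a common point. It provides the required solution, and shows that PD implies $\rho_o<1$. The converse follows from the definition of $\rho_o$. $\square$

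Thus no controller beats the rate $\rho_s$, even with infinite preview. No output-feedback controller beats $\rho_o$ either, since adding the solution in (b) to a trajectory does not change its output.

## 3. Main results

### 3.1 Random linear controllers

Let $\mathbb F\subset\mathbb R$ be a countable field containing the entries of all $A_i$, $B_i$ and $C_i$, for instance the field they generate. We call a law $\nu$ *admissible* if it is concentrated on the matrices with entries in $\mathbb F$, gives positive mass to each of them, and satisfies $\mathbb E\|G_0\|<\infty$. Such laws exist by countability. They depend on the plant only through $\mathbb F$ and the dimensions.

**Theorem 1.** Let $\Sigma$ be finite.

(A) In (2), every admissible law achieves every rate $\gamma>\rho_s$. System (1) is IFS$_r$ if and only if it is PS.

(B) In (3), every admissible law achieves every rate $\gamma>\max\{\rho_s,\rho_o\}$. System (1) is OFS$_r$ if and only if it is PS and PD.

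A wrong guess of the gain may leave an error that later inputs cannot reach. The proof shows that, under stationary switching, the observable part of such an error almost surely becomes correctable again. A compactness argument then covers all signals.

*Proof.* Suppose that a law achieves a rate below one. By Remark 1, for each $\sigma$ some realization of the gains gives $\Pi_k(\sigma)\to0$, so the system is PS. In (3), a solution with $u\equiv0$ and $y\equiv0$, extended by $z\equiv0$, is a closed-loop solution. So in that case the system is also PD.

By Lemma 1, it remains to prove the statements about rates. We treat both items together. Let $\rho=\rho_s$ in (A) and $\rho=\max\{\rho_s,\rho_o\}$ in (B), and fix $\rho<\theta<\gamma$. We extend signals and gains to negative times, and set
$$
f_T(\sigma)=\mathbb E\log\|\Pi_T(\sigma)\|\in[-\infty,\infty),\qquad
\beta_k=\log^+\max_{i\in\Sigma}\|\mathbf A_i(G_k)\|.
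$$
Admissibility gives $\mathbb E\beta_0^2<\infty$. In Steps 1–4 we fix a shift-invariant probability measure $\mu$ on $\Sigma^{\mathbb Z}$ and prove that
$$
\Lambda:=\inf_{T\ge1}\frac1T\int f_T\,d\mu\le\log\theta.\tag{5}
$$

*Step 1: invariant subspaces.* For $\sigma\in\Sigma^{\mathbb Z}$, let
$$
R_k=\bigcup_{T\ge0}\mathcal R(\sigma_{[k-T,k)}),\qquad N_k=\bigcap_{T\ge0}\mathcal N(\sigma_{[k,k+T)}).
$$
Both families of subspaces are monotone in $T$, hence eventually constant. Therefore $R_k$ and $N_k$ are subspaces with bases over $\mathbb F$, and they depend measurably on $\sigma$. They satisfy
$$
A_{\sigma(k)}R_k+\operatorname{im}B_{\sigma(k)}=R_{k+1},\qquad A_{\sigma(k)}N_k\subset N_{k+1},\qquad N_k\subset\ker C_{\sigma(k)}.
$$
Define subspaces $E_k\subset F_k$ of the closed-loop state space by
$$
\text{(A):}\ \ E_k=\{0\},\ F_k=R_k;\qquad
\text{(B):}\ \ E_k=(R_k\cap N_k)\times\{0\},\ F_k=R_k\times\mathbb R .
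$$
For every gain $G$, the matrix $\mathbf A_{\sigma(k)}(G)$ maps $E_k$ into $E_{k+1}$ and $F_k$ into $F_{k+1}$.

*Step 2: for $\mu$-almost every $\sigma$, some finite sequence of gains over $\mathbb F$ gives $\Pi_TF_0\subset E_T$.*

Let $\tau(\sigma)$ be the least $T$ with $R_0=\mathcal R(\sigma_{[-T,0)})$. By Poincaré recurrence, almost every $\sigma$ satisfies $\tau(S^k\sigma)=\tau(\sigma)$ for infinitely many $k>0$. Fix such a $\sigma$.

For every $j$ there is then $k>j$ with $R_k=\mathcal R(\sigma_{[j,k)})$. Since $A_{\sigma_{[j,k)}}R_j\subset R_k$,
$$
\text{every state in }R_j\text{ at time }j\text{ can be steered to zero at that time }k.\tag{6}
$$
Steering amounts to solving linear equations over $\mathbb F$. Hence states over $\mathbb F$ admit steering inputs over $\mathbb F$.

In case (A), apply (6) with $j=0$ and call the final time $T$. Let $V_T=\{0\}$ and, going backwards,
$$
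V_j=\{x:\ A_{\sigma(j)}x\in V_{j+1}+\operatorname{im}B_{\sigma(j)}\}.
$$
Then $R_0\subset V_0$. Prescribing $G_j$ on a basis of $V_j$ over $\mathbb F$, we obtain a gain over $\mathbb F$ with $(A_{\sigma(j)}+B_{\sigma(j)}G_j)V_j\subset V_{j+1}$. Thus $\Pi_TR_0=\{0\}$.

In case (B), we remove one dimension at a time. Take $G_0=0$. At time $j=1$, the image of $F_0$ is then $V\times\{0\}$, where $V\subset R_j$ has a basis over $\mathbb F$.

Suppose the image has this form at some time $j$. If $V\subset N_j$, we are done. Otherwise, apply zero gains until the image is no longer annihilated by the current output matrix. This takes finitely many steps and does not increase the dimension. Denote the new time and subspace again by $j$ and $V$.

Choose $v\in V$ and a row vector $c$, both over $\mathbb F$, with $cC_{\sigma(j)}v=1$. By (6), there are $k>j+1$ and inputs $\bar u(j+1),\dots,\bar u(k-1)$ over $\mathbb F$ that steer $A_{\sigma(j)}v\in R_{j+1}$ to zero at time $k$. Use the following gains.

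- At time $j$, set $u(j)=0$ and $z(j+1)=c\,y(j)$.
- At times $j<s<k$, set $u(s)=\bar u(s)z(s)$ and $z(s+1)=z(s)$, except that $z(k)=0$.

The resulting linear map is defined over $\mathbb F$. It sends $V\times\{0\}$ into $R_k\times\{0\}$ and annihilates $(v,0)$. The image therefore has the same form as before and a smaller dimension. After at most $n$ rounds, it lies in $E_T$ for some $T$.

*Step 3: the random gains almost surely do the same.* Let $\mathbf P=\mu\otimes\nu^{\mathbb Z}$, with expectation $\mathbf E$. It is invariant under the joint shift of signal and gains, also denoted by $S$. By Step 1, the events
$$
\Omega_T=\{\Pi_TF_0\subset E_T\}
$$
increase with $T$, and their union $\Omega$ satisfies $S^{-1}\Omega\subset\Omega$. By invariance, $\Omega'=\bigcap_{j\ge0}S^{-j}\Omega$ differs from $\Omega$ by a null set.

For fixed $\sigma$, the section of $S^{-j}\Omega$ depends only on $G_j,G_{j+1},\dots$. These sets decrease in $j$, so the section of $\Omega'$ is a tail event. By Kolmogorov's zero–one law, it has probability zero or one.

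By Step 2 and admissibility, almost every section of $\Omega$, and hence of $\Omega'$, has positive probability. Therefore $\mathbf P(\Omega)=1$, that is, $\mathbf P(\Omega_T)\to1$.

*Step 4: proof of (5).* We use the familiar principle that the top exponent of a block-triangular product is determined by its diagonal blocks (cf. Furstenberg and Kifer, 1983). Since our matrices may be singular, we include the argument.

Let $P_k^1,P_k^2,P_k^3$ be the orthogonal projections onto $E_k$, $F_k\cap E_k^\perp$ and $F_k^\perp$. By Step 1, $P_T^a\Pi_TP_0^b=0$ for $a>b$. For $\varepsilon\in(0,1)$, put
$$
D_k=\varepsilon^2P_k^1+\varepsilon P_k^2+P_k^3,\qquad Y_T=\max_a\|P_T^a\Pi_TP_0^a\|.
$$
Then
$$
H:=\|D_T\Pi_TD_0^{-1}\|=\Big\|\sum_{a\le b}\varepsilon^{b-a}P_T^a\Pi_TP_0^b\Big\|\le Y_T+3\varepsilon\|\Pi_T\|.
$$
Moreover, $\|\Pi_{jT}\|\le\varepsilon^{-2}\prod_{s<j}H\circ S^{sT}$. Taking logarithms and expectations, dividing by $j$ and letting $j\to\infty$ gives
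$$
T\Lambda\le\mathbf E\log\big(Y_T+3\varepsilon\|\Pi_T\|\big).
$$
Letting $\varepsilon\downarrow0$, monotone convergence yields $T\Lambda\le\mathbf E\log Y_T$.

We now bound the three diagonal blocks. Write $w=\sigma_{[0,T)}$.

- The first block vanishes in case (A). In case (B), the closed loop acts on $E_0$ as $A_w$, and $N_0\subset\mathcal N(w)$. So this block has norm at most $d_o(w)$.
- The second block vanishes on $\Omega_T$.
- The third block has norm at most $d_s(w)$, because $x(T)\in A_wx(0)+\mathcal R(w)$ and $\mathcal R(w)\subset R_T$.

Hence, for large $T$, we have $Y_T\le\theta^T$ on $\Omega_T$. Everywhere, $\log Y_T\le\sum_{k<T}\beta_k$. By the Cauchy–Schwarz inequality,
$$
\Lambda\le\mathbf P(\Omega_T)\log\theta+\big((1-\mathbf P(\Omega_T))\,\mathbb E\beta_0^2\big)^{1/2}.
$$
Letting $T\to\infty$ and using Step 3 proves (5).

*Step 5: from stationary to arbitrary signals.* We claim that
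$$
\max_\sigma f_J(\sigma)<J\log\gamma\quad\text{for some }J\ge1.\tag{7}
$$
The argument is that of the semi-uniform subadditive ergodic theorem (Schreiber, 1998; Sturman and Stark, 2000).

Suppose that for each $J$ there is $\sigma^J$ with $f_J(\sigma^J)\ge J\log\gamma$. Let $\mu$ be a weak limit point of the empirical measures $J^{-1}\sum_{k<J}\delta_{S^k\sigma^J}$. It is shift-invariant.

The functions $f_T$ satisfy $f_{T+T'}\le f_T+f_{T'}\circ S^T$ and $f_T\le T\,\mathbb E\beta_0$. Fix $T$. For each of the $T$ possible offsets, split $[0,J)$ into blocks of length $T$ and two end pieces shorter than $T$. Adding the resulting inequalities gives
$$
Tf_J(\sigma^J)\le\sum_{k=0}^{J-T}f_T(S^k\sigma^J)+2T^2\,\mathbb E\beta_0 .
$$
For $r>0$, the function $\max\{f_T,-r\}$ is real-valued and depends on finitely many coordinates, so it is continuous. Dividing by $J$ and passing to the limit gives $T\log\gamma\le\int\max\{f_T,-r\}\,d\mu$. Letting $r\to\infty$, we get $T\log\gamma\le\int f_T\,d\mu$ for every $T$. This contradicts (5) and proves (7).

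*Step 6: from logarithms to moments.* We conclude by the usual small-moment argument (cf. Fang et al., 1994). The variable $\zeta=\gamma^{-J}\|\Pi_J(\sigma)\|$ has finite mean, and $\mathbb E\log\zeta<0$ by (7). Since $(\zeta^p-1)/p$ decreases to $\log\zeta$ as $p\downarrow0$, we have $\mathbb E\zeta^p<1$ for all small $p>0$. There are only finitely many strings $\sigma_{[0,J)}$, so a single $p\in(0,1)$ satisfies
$$
\max_\sigma\mathbb E\|\Pi_J(\sigma)\|^p<\gamma^{pJ}.\tag{8}
$$
For fixed $\sigma$, the products over successive blocks of length $J$ are independent. Multiplying (8) over these blocks, and bounding the last incomplete block by a constant, gives (4). $\square$

The proof uses exact cancellations and infinitely many gains. However, (8) consists of finitely many strict inequalities, so the conclusion survives truncation and perturbation.

**Corollary 1 (Robustness).** In either case of Theorem 1, let $\gamma$ exceed the stated bound. There are a finite list of gains $K_0,\dots,K_{q-1}$, with $q\ge2$ and repetitions allowed, and constants $p\in(0,1)$ and $\varepsilon,M>0$ with the following property. If the $G_k$ are drawn independently and uniformly from the list, then
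$$
\Gamma_k(\sigma):=\max_{\|\Delta_j\|\le\varepsilon}\big\|(\mathbf A_{\sigma(k-1)}(G_{k-1})+\Delta_{k-1})\cdots(\mathbf A_{\sigma(0)}(G_0)+\Delta_0)\big\|
$$
satisfies $\mathbb E\,\Gamma_k(\sigma)^p\le M\gamma^{pk}$ for all $\sigma$ and $k$.

In particular, let $\gamma<1$ and consider
$$
\xi(k+1)=(\mathbf A_{\sigma(k)}(G_k)+\Delta_k)\xi(k)+e_k,\qquad\|\Delta_k\|\le\varepsilon,\quad\|e_k\|\le\bar e,
$$
where $\Delta_k$ and $e_k$ may depend measurably on all the gains. For every fixed $\sigma$ and $\xi(0)$,
$$
\mathbb E\|\xi(k)\|^p\le M\gamma^{pk}\|\xi(0)\|^p+\frac{M\bar e^{\,p}}{1-\gamma^p}.
$$

*Proof.* Start from (8), and replace each gain by zero when it falls outside a large finite set. By dominated convergence, (8) persists if the set is large enough. It also persists when the finitely many probabilities are replaced by nearby rational ones. The law is then uniform on a list.

By continuity, (8) holds with $\Gamma_J$ in place of $\|\Pi_J\|$ for small $\varepsilon>0$. Since $\Gamma_k$ is submultiplicative over blocks, the last argument of Step 6 applies. The final estimate follows from the variation-of-constants formula and the inequality $(a+b)^p\le a^p+b^p$. $\square$

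### 3.2 Deterministic static feedback

We now remove the random number generator.

**Theorem 2.** Let $\Sigma$ be finite and $\gamma>\rho_s$. There are $\kappa>0$ and a Borel map $\Phi:\mathbb R^n\to\mathbb R^m$, with $\|\Phi(x)\|\le\kappa\|x\|$, such that for every $\sigma\in\Sigma^\omega$ the feedback $u=\Phi(x)$ gives
$$
\gamma^{-k}x(k)\to0\qquad\text{for Lebesgue-almost every }x_0 .
$$
System (1) is IFS$_{ae}$ if and only if it is PS.

The feedback reads its random choices from the digits of an earlier state. It keeps those digits recoverable by slightly perturbing the input. This combines two classical ideas: eliminating randomization by means of an atomless observation (Dvoretzky et al., 1951), and signalling through the plant (Witsenhausen, 1968). The next lemma provides an encoding that works although the modes are unknown.

**Lemma 2.** Let $\mu,\lambda$ be finite Borel measures on $\mathbb R^n$ with $\mu(\{0\})=0$. Let $g:\mathbb R^n\to\mathbb R^m$ be Borel and let $\delta>0$. Let $\mathcal L$ be a countable family of linear maps $L:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ with $L(0,\cdot)\ne0$.

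Then there are Borel maps $\varphi:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^n$ such that $\|\varphi(x)-g(x)\|\le\delta\|x\|$ for all $x$ and, for every $L\in\mathcal L$, the map $L^\varphi(x):=L(x,\varphi(x))$ satisfies
$$
L^\varphi_*\mu\perp\lambda,\qquad h(L^\varphi(x))=x\quad\text{for }\mu\text{-almost every }x .
$$

*Proof.* Write $\varphi(x)=g(x)+\delta\|x\|\eta(x)$, where $\eta$ is a Borel map into the closed unit ball of $\mathbb R^m$. Modulo null sets, such maps form a complete metric space for the $L^1(\mu)$ distance. Consider the countably many conditions
$$
L^\varphi_*\mu\perp\lambda,\qquad L^\varphi_*(\mu|_U)\perp\tilde L^\varphi_*(\mu|_{U^c}),\tag{9}
$$
where $L,\tilde L\in\mathcal L$ and $U=U_{a,r}:=\{x:x_a\le r\}$, with $1\le a\le n$ and $r\in\mathbb Q$.

*Each condition defines a $G_\delta$ set.* Two finite measures $\alpha,\beta$ are mutually singular if and only if
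$$
\inf_\psi\Big(\int\psi\,d\alpha+\int(1-\psi)\,d\beta\Big)=0,
$$
where $\psi$ ranges over the continuous maps $\mathbb R^n\to[0,1]$. For the measures in (9) and fixed $\psi$, the bracket is continuous in $\eta$, by dominated convergence along almost everywhere convergent subsequences. The infimum is thus nonnegative and upper semicontinuous, so its zero set is a $G_\delta$.

*Each condition defines a dense set.* For the first type of condition, take $U=\mathbb R^n$. In both types, the measure $\beta$ on the right is unaffected by changes of $\eta$ on $U$.

Choose a linear functional $\ell$ and a unit vector $v$ with $\ell(L(0,v))\ne0$. Since $\ell_*\beta$ has countably many atoms, there is a countable dense set $\mathcal D\subset\mathbb R$ with $\beta(\ell^{-1}\mathcal D)=0$. Fix an enumeration of $\mathcal D$.

Given $\eta$ and $t\in(0,1)$, replace $\eta(x)$ on $U\setminus\{0\}$ by $(1-t)\eta(x)+s(x)v$, with $|s(x)|\le t$. As $s(x)$ varies, $\ell(L^\varphi(x))$ covers a nondegenerate interval. Choose $s(x)$ so that this value is the first element of $\mathcal D$ in the interval. This choice is Borel, stays in the unit ball, and moves $\eta$ by at most $2t$ at each point. The measure on the left is now carried by $\ell^{-1}\mathcal D$, so the condition holds.

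By Baire's theorem, some $\varphi$ satisfies all the conditions (9). Since $\mathcal L$ is countable, for each $U=U_{a,r}$ there is a Borel set $W_{a,r}$ that carries every $L^\varphi_*(\mu|_U)$ and is null for every $\tilde L^\varphi_*(\mu|_{U^c})$. Hence, for $\mu$-almost every $x$ and all $L,a,r$,
$$
L^\varphi(x)\in W_{a,r}\iff x_a\le r .
$$
Set $h(x')_a=\inf\{r\in\mathbb Q:x'\in W_{a,r}\}$ when this is finite, and $h(x')_a=0$ otherwise. This $h$ has the required property. $\square$

*Proof of Theorem 2.* By Lemma 1(a), IFS$_{ae}$ implies $\rho_s<1$, which is equivalent to PS. It therefore suffices to construct $\Phi$.

Fix $\theta\in(\rho_s,\gamma)$. Apply Corollary 1 to (2) with rate $\theta$, obtaining $K_0,\dots,K_{q-1}$ and $p,\varepsilon,M$. Choose $\delta>0$ with $\delta\max_i\|B_i\|\le\varepsilon$. For $v\ne0$, let $b_0(v),b_1(v),\dots$ be the base-$q$ digits of the fractional part of $\log\|v\|$, and put $b_t(0)=0$. Let $\mathcal L$ be the countable family of maps
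$$
L(x,u)=A_w(A_ix+B_iu),\qquad w\in\Sigma^\star,\quad i\in\Sigma,\quad A_wB_i\ne0 .
$$

*Step 1: construction.* Let $\mu_0$ be a sum, with positive summable weights, of the images of the standard Gaussian measure under all nonzero matrices $A_w$, $w\in\Sigma^\star$. Then $\mu_0(\{0\})=0$. Let $r_0$ be the identity map.

Given $\mu_0,\dots,\mu_t$ and $r_t$, apply Lemma 2 with
$$
\mu=\mu_t,\qquad g(x)=K_{b_t(r_t(x))}\,x,
$$
and with $\lambda$ equal to $\mu_0+\dots+\mu_t$ plus the unit mass at the origin. Call the resulting maps $\varphi_t$ and $h_t$. Let $\mu_{t+1}$ be a sum, with positive summable weights, of the measures $L^{\varphi_t}_*\mu_t$ for $L\in\mathcal L$. Put $r_{t+1}=r_t\circ h_t$.

The measures $\mu_t$ do not charge the origin and are pairwise singular. Hence they are carried by pairwise disjoint Borel sets $X_t$. Define $\Phi=\varphi_t$ on $X_t$, and $\Phi=0$ elsewhere. The linear bound holds with $\kappa=\delta+\max_j\|K_j\|$.

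*Step 2: the inputs that matter.* Fix $\sigma$ and $k$. Call $j$ the *predecessor* of $k$ if it is the largest index $0\le j<k$ with $A_{\sigma_{[j+1,k)}}B_{\sigma(j)}\ne0$. In that case $x(k)=L(x(j),u(j))$ for some $L\in\mathcal L$, whatever inputs are applied after time $j$. If $k$ has no predecessor, then $x(k)=A_{\sigma_{[0,k)}}x_0$.

Taking predecessors repeatedly, we obtain times $k_0<\dots<k_t=k$ and maps $L_0,\dots,L_{t-1}\in\mathcal L$, all depending only on $\sigma$ and $k$. With $Q=A_{\sigma_{[0,k_0)}}$, *every* solution of (1) under $\sigma$ satisfies
$$
x(k_0)=Qx_0,\qquad x(k_{s+1})=L_s(x(k_s),u(k_s))\quad(0\le s<t).\tag{10}
$$

*Step 3: comparison with random gains.* Fix an integer $a$. Draw $x_0$ with $\log\|x_0\|$ uniform on $[a,a+1]$ and an independent uniform direction. We claim that the closed loop with $u=\Phi(x)$ satisfies
$$
\mathbb E\|x(k)\|^p\le e^{p(a+1)}M\theta^{pk}.\tag{11}
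$$
If $Q=0$, then $x(k)=0$ by (10), since $\Phi(0)=0$.

Otherwise let $v=Qx_0$, whose law is absolutely continuous with respect to $\mu_0$. Conditionally on almost any direction of $x_0$, the variable $\log\|v\|$ is uniform on an interval of length one. Its digits $b_s(v)$ are therefore independent and uniform.

We show by induction on $s\le t$ that the law of $x(k_s)$ is absolutely continuous with respect to $\mu_s$, and that $r_s(x(k_s))=v$ almost surely. Both hold for $s=0$. If they hold for some $s<t$, then $x(k_s)\in X_s$ almost surely, so $x(k_{s+1})=L_s^{\varphi_s}(x(k_s))$. The law of this state is absolutely continuous with respect to $\mu_{s+1}$. Also $h_s(x(k_{s+1}))=x(k_s)$ almost surely, which completes the induction.

Consequently, almost surely,
$$
u(k_s)=(K_{b_s(v)}+\Theta_s)\,x(k_s)\qquad(0\le s<t)
$$
for some matrices $\Theta_s$ with $\|\Theta_s\|\le\delta$.

For $s<t$, set $G_{k_s}=K_{b_s(v)}$ and $\Delta_{k_s}=B_{\sigma(k_s)}\Theta_s$. At all other times $j$, draw $G_j$ independently and uniformly from the list and set $\Delta_j=0$. The gains $G_j$ are then i.i.d. uniform, and $\|\Delta_j\|\le\varepsilon$.

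The perturbed linear closed loop with these data, started at $x_0$, is a solution of (1). By (10), it agrees with $x$ at the times $k_0,\dots,k_t$. Hence $\|x(k)\|\le e^{a+1}\Gamma_k(\sigma)$ almost surely, and Corollary 1 gives (11).

Since $\theta<\gamma$, (11) implies $\mathbb E\sum_k\gamma^{-pk}\|x(k)\|^p<\infty$. Thus $\gamma^{-k}x(k)\to0$ for almost every $x_0$ with $e^a\le\|x_0\|\le e^{a+1}$. As $a$ is an arbitrary integer, the proof is complete. $\square$

**Remark 3.** For IFS, the feedback can be chosen both static and homogeneous of degree one (Alves Lima et al., 2026). Theorem 2 and Lemma 1(a) show that memory remains unnecessary in the almost everywhere setting. Homogeneity, however, becomes restrictive. The system $x^+=\pm2x+u$ is PS. Its homogeneous feedbacks are linear, and each of them is destabilized by a constant signal for all $x_0\ne0$. We claim no continuity or robustness for the feedback of Theorem 2.

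### 3.3 On the hypotheses

Remark 2 shows that obliviousness cannot be dropped. We now show that the low moment, the controller state in (3) and the finiteness assumption cannot simply be removed either.

Below, a *randomized controller* is any causal rule that depends measurably on its observations and on a random seed whose law does not depend on $\sigma$ or $x_0$. In Items (a) and (c), it observes the current and past states and the past modes, but not the current mode.

**Proposition 1.**

(a) Let $\Sigma$ be finite. Suppose a randomized controller gives $\mathbb E\|x(k)\|^p\le M\gamma^{pk}\|x_0\|^p$ for all $\sigma,x_0,k$, with $p\ge1$ and $\gamma<1$. Then system (1) is IFS.

(b) The one-mode system $x_1^+=2x_2+u$, $x_2^+=x_1$, $y=x_1$ is PS and PD. Under any memoryless output feedback $u(k)=\psi_k(y(k))$, possibly nonlinear and randomized, almost every initial state has probability zero of converging to the origin.

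(c) The system $x^+=\alpha x+u$, with the infinite set of modes $\alpha\in[-5,5]$, is PS. For every randomized controller and every $x_0\ne0$, some fixed signal gives $|x(k)|\to\infty$ almost surely.

*Proof.* (a) By Jensen's inequality we may assume $p=1$. We may also assume that $u(k)$ is orthogonal to $\bigcap_i\ker B_i$.

Fix $x_0$ and $\sigma_{[0,k)}$. The state $x(k)$ is integrable, and so is $A_ix(k)+B_iu(k)$ for every $i$. Hence $u(k)$ is integrable. Its mean is a function of $x_0$ and $\sigma_{[0,k)}$, so it defines a deterministic controller with memory. By linearity, the trajectory of this controller is $\mathbb E\,x(k)$, which decays uniformly exponentially.

The main theorem of Alves Lima et al. (2026) states that, for finite $\Sigma$, uniform exponential stabilizability by a controller using the current and past states and the past modes implies IFS. This concludes (a).

(b) The system is controllable and observable, so it is PS and PD. Each closed-loop map $(x_1,x_2)\mapsto(2x_2+\psi_k(x_1),x_1)$ is a bijection that doubles area. For a fixed seed, the initial states with $\|x(k)\|\le1$ therefore form a set of area $\pi2^{-k}$. By the Borel–Cantelli lemma, the initial states converging to zero form a null set. Fubini's theorem gives the claim.

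(c) The input $u=-\alpha x$ shows that the system is PS. Draw the modes independently and uniformly from $[-5,5]$, independently of the seed. For every $v\in\mathbb R$,
$$
\frac1{10}\int_{-5}^5|\alpha+v|^{-1/2}\,d\alpha\le\frac2{\sqrt5}<1 .
$$
Conditioning on the seed and the past gives $\mathbb E|x(k)|^{-1/2}\le(2/\sqrt5)^k|x_0|^{-1/2}$. This bound is summable, so $|x(k)|\to\infty$ almost surely. Fubini's theorem provides a fixed signal with the same property. $\square$

## 4. Conclusion

For switched linear systems with finitely many modes under oblivious switching, independent random gains almost surely stabilize every system that can be stabilized with infinite preview, with the same optimal exponential rate. State feedback needs no memory for this, and output feedback needs at most one scalar state. If a signal-dependent null set of initial states may be discarded, a deterministic static state feedback suffices as well.

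The price lies in the transients. For a system that is not IFS, no mode-independent controller gives uniform exponential decay of the first moment, and our compactness argument provides no estimate of the admissible order $p$. Quantifying $p$ and the number of gains remains open. So does the question of whether the feedback in Theorem 2 can be chosen piecewise continuous.
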